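# No Quantum Speedup for Reproducing Long Runs of AdaBoost on Large Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose AdaBoost runs for $T$ rounds on $M$ training points, and every hypothesis has bias close to $\gamma$. Can a quantum computer reproduce the resulting classifier with fewer than $MT$ hypothesis evaluations?

Arunachalam and Maity gave a quantum booster whose cost scales as $\sqrt M$. It uses estimated errors, so its classifier need not be AdaBoost's. We show that their speedup cannot be extended to AdaBoost's own classifier. Let the hypotheses be fixed in advance and given as oracles, let $\gamma$ be below a small constant, and let $1/\gamma\le T\le M^{1/25}$. Once $T\ge C\ln M/\gamma$, estimating AdaBoost's weights to a small *constant* relative error takes $\Theta(MT)$ quantum queries. For shorter runs the complexity is $\min\{M,e^{\gamma T}\}$ quantumly and $\min\{M,e^{2\gamma T}\}$ classically, up to factors $\mathrm{poly}(T)$ and an arbitrarily small slack in the exponent. We also show that, for a fixed sequence of hypotheses and worst-case errors, the precision in the weights needed to preserve small training error is $e^{-\Theta(\sqrt T)}$.

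## 1 Introduction

Many quantum machine learning algorithms take a classical iterative method and replace each sum over the data by a quantum estimate. Arunachalam and Maity [AM20] did this for AdaBoost [FS97], reducing the dependence on the number of training points from $M$ to $\sqrt M$. To absorb the estimation errors, they modify the update rule and run the weak learner on the modified distributions.

They argue informally that a direct simulation would need estimates so precise that the speedup disappears. They also leave open whether AdaBoost is robust to errors, and they ask for lower bounds. This suggests the following question.

> Can the $\sqrt M$ speedup be kept while producing, even approximately, the classifier that AdaBoost itself would produce?

We show that it cannot, and we determine how many rounds a speedup survives.

### 1.1 AdaBoost

Consider $M$ training points with labels $y(x)\in\{\pm1\}$ and hypotheses $h_1,\dots,h_T$. Write $u_t(x)=h_t(x)y(x)$. Starting from the uniform distribution $D^1$, AdaBoost computes
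$$r_t=\sum_xD^t(x)u_t(x),\qquad \alpha_t=\operatorname{artanh}r_t,\qquad D^{t+1}(x)\propto D^t(x)e^{-\alpha_tu_t(x)}.$$
It outputs $H=\operatorname{sign}(\sum_t\alpha_th_t)$. We call $r_t$ the *edge*, $r_t/2$ the *bias* and $\alpha_t$ the *weight* of $h_t$. The *margin* of a point $x$ is $|\sum_t\alpha_th_t(x)|/\sum_t\alpha_t$.

An *input* is the sign matrix $(u_t(x))$. Algorithms may query its entries in superposition over both $t$ and $x$, and must succeed with probability $2/3$. AdaBoost itself makes $MT$ queries. An input is *$(\gamma,\kappa)$-regular* if every bias lies in $[(1-\kappa)\gamma,(1+\kappa)\gamma]$. Each $h_t$ is then a legal answer of a $(1-\kappa)\gamma$-weak learner on $D^t$.

### 1.2 Our results

For every $\kappa\in(0,1/10]$ there are constants $c,C>0$ such that the next two theorems hold whenever
$$\gamma\le c\qquad\text{and}\qquad 1/\gamma\le T\le M^{1/25}.$$

**Theorem 1.1 (No speedup for long runs).** *Let $T\ge C\ln M/\gamma$. Each of the following tasks takes $\Theta(MT)$ quantum queries on $(\gamma,\kappa)$-regular inputs.*

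*(a) Estimating $\alpha_T$ to within $c\gamma$.*

*(b) If also $T\ge\gamma^{-2}$: computing $H(x^*)$ for a suitable test point $x^*$ whose votes $h_t(x^*)$ are fixed and known, under the promise that its margin is at least $c/(\gamma^2T)$.*

This covers the regime emphasized in [AM20], where $1/\gamma=\mathrm{poly}(n)$, $M$ is exponential in $n$, and $T=\Theta(\log M/\gamma^2)$. There the margin in (b) is $\Omega(1/\log M)$. When $T=\Theta(\gamma^{-2})$ is in the allowed range, the margin is a constant.

**Theorem 1.2 (How long a speedup lasts).** *Let $\mathsf Q$ be the quantum query complexity of estimating all weights to within $c\gamma$ on $(\gamma,\kappa)$-regular inputs. Then*
$$T^{-C}\min\{M,e^{\gamma T}\}^{1-\kappa}\le\mathsf Q\le T^{C}\min\{M,e^{\gamma T}\}^{1+2\kappa}.$$
*The randomized query complexity satisfies the same bounds with $e^{2\gamma T}$ in place of $e^{\gamma T}$.*

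So for small $\kappa$ and $T=M^{o(1)}$, the classical cost becomes nearly linear in $M$ after about $\ln M/(2\gamma)$ rounds. A quantum computer lasts about twice as long. Both fall far short of the $\ln M/(2\gamma^2)$ rounds that guarantee zero training error.

The third result concerns robustness. A *noisy run* with errors $\phi_t$ uses the weight $\operatorname{artanh}r_t+\phi_t$, where $r_t$ is the edge under its own current distribution. The *loss* of a run is $\frac1M\sum_x\exp(-\sum_t\alpha_tu_t(x))$. It bounds the training error.

**Theorem 1.3 (Precision needed for a strong hypothesis).** *There are absolute constants $c,C>0$ such that for all large $T$:*

*(a) There is an input with $M=5T^{25}$ points and at most $T$ hypotheses on which AdaBoost has all biases at least $c/\sqrt T$ and reaches loss below $1/M$, hence training error $0$. On the same input, a noisy run with one nonzero error, of size at most $e^{-c\sqrt T}$, has training error at least $2/5$.*

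*(b) If AdaBoost reaches loss at most $1/20$ on an input with at most $T$ hypotheses, then every noisy run with all $|\phi_t|\le e^{-C\sqrt T}$ has training error at most $1/10$.*

Duplicating the training points in (a) shows that an error of $M^{-100}$ can be fatal already for $T=O(\log^2M)$.

**Scope.** All three theorems concern a given sequence of hypotheses, which need not be the best ones in any class. They do not bound boosters that may output any accurate classifier. In particular, the booster of [AM20] obtains new hypotheses for its perturbed distributions. Theorem 1.3(a) shows what can happen without that feedback.

### 1.3 Proof sketch

#### 1.3.1 Why counting lower bounds do not suffice

Computing one edge exactly takes $\Omega(M)$ quantum queries, but estimating it to within $c\gamma$ under the uniform distribution takes only $O(1/\gamma)$. So AdaBoost must be made to magnify a change in one entry into a constant relative change in a weight, while all biases stay near $\gamma$. To gain the further factor $T$, a constant fraction of all entries must have this effect.

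#### 1.3.2 An amplifier made of weak hypotheses

We track the log-ratio of the distributions in two nearby runs. Suppose it is $\pm\delta$ on two heavy sets of points. Each round damps the log-ratio along one direction, which we can choose. A few rounds can therefore move it to two sets that are $L$ times lighter, losing only a factor $2$ in $L^2$ norm. Its values are now $\pm\delta\sqrt L/2$. We then misclassify both light sets for about $\ln L/(2\gamma)$ rounds. This makes them heavy and leaves the log-ratio unchanged. Repeating gives growth close to $e^\gamma$ per round, and a short argument about overlaps of quantum examples shows that this rate is optimal.

For Theorem 1.1, we first make a quarter of the training set exponentially light. We then write $\Omega(MT)$ hidden bits on it, raise it again, and feed its total mass into the amplifier.

**Related works.** Wang, Ma, Hsieh and Yung [WMHY19] study our model, with the hypotheses given in advance, and state a bound of $O(\sqrt M\,T^2)$ queries. Their analysis controls the estimation error in each round but not its propagation. Arunachalam and Maity doubted that this approach guarantees a strong hypothesis at sublinear cost. Theorem 1.3(a) supports their doubt for worst-case errors, and Theorem 1.1 excludes any general $\sqrt M\,\mathrm{poly}(T)$ bound for AdaBoost's weights. The faster quantum boosters of [IdW20, ACNW25] are based on smooth boosting and do not reproduce AdaBoost. The only earlier lower bounds we know for our problem come from counting [NW99].

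Rudin, Daubechies and Schapire [RDS04] studied AdaBoost as an iterated map, and Kivinen and Warmuth [KW99] viewed its update as a projection. Seemingly chaotic weights were observed experimentally in [CFM02]. Wang [Wan26] recently built a non-cycling instance from two contracting systems. Our independently noisy hypotheses follow Freund's lower bound on the number of rounds [Fre95]. The invariant cone in Claim 4.1 is a standard device from hyperbolic dynamics.

**Organization.** Section 2 gives notation and known results. Section 3 proves the upper bounds. Section 4 builds the amplifier, and Section 5 derives the lower bounds.

## 2 Preliminaries

### 2.1 Definitions

We call $u_t$ a *row* and assume that no row is constant. Throughout, $r=2\gamma$. Implicit constants depend only on $\kappa$, and $r$ is small in terms of all of them. Runs may start from any positive distribution.

An exact round satisfies
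$$D^{t+1}(x)=\frac{D^t(x)}{1+r_tu_t(x)}=D^t(x)\,\frac{1-r_tu_t(x)}{1-r_t^2}.\tag{1}$$
It gives mass $1/2$ to each of the sets $\{u_t=\pm1\}$ and preserves the conditional distributions on them. A noisy round multiplies the loss by $\sqrt{1-r_t^2}\cosh\phi_t$.

Let $d(D,D')=\|\sqrt D-\sqrt{D'}\|_2$. This is the distance between the corresponding quantum examples.

### 2.2 Required claims

**Theorem 2.1** ([Amb02]). *Let $X,Y$ be disjoint nonempty sets of bit strings. If every string in either set is at Hamming distance $1$ from at least $k$ strings in the other, then distinguishing $X$ from $Y$ takes $\Omega(k)$ quantum queries.*

**Theorem 2.2** ([NW99]; the classical part is standard, cf. [CEG95]). *Let $m$ be even and let $\delta\in(0,1/2]$ be a multiple of $2/m$. Deciding whether $z\in\{\pm1\}^m$ has mean $0$ or $\delta$ takes $\Omega(1/\delta)$ quantum queries and $\Omega(\min\{m,\delta^{-2}\})$ randomized queries.*

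**Theorem 2.3** ([BHMT02]). *If a $[0,1]$-valued function has mean at least $p$, then $O(1/(\theta\sqrt p))$ quantum evaluations estimate the mean to relative error $\theta$ with probability $2/3$.*

Classically, $O(1/(\theta^2p))$ evaluations suffice, by Chebyshev's inequality.

## 3 Following AdaBoost with estimated errors

**Lemma 3.1.** *Consider two noisy runs on the same rows, the second marked by tildes, and let $d_t=d(D^t,\tilde D^t)$. Then $|r_t-\tilde r_t|\le2d_t$ and*
$$d_{t+1}\le\big((1-|r_t|)(1-|\tilde r_t|)\big)^{-1/4}d_t+|\phi_t|+|\tilde\phi_t|.$$

**Proof.** The first bound follows from $\|D-D'\|_1\le2d(D,D')$.

Let $F_\pm$ be the inner product of the square roots of the two conditional distributions on $\{u_t=\pm1\}$. Let $w_\pm=\frac12\sqrt{(1\pm r_t)(1\pm\tilde r_t)}$, so that $w_++w_-\le1$. Then
$$\tfrac12d_t^2=1-w_+F_+-w_-F_-\ge\min\{w_+,w_-\}\,(2-F_+-F_-).$$
After exact updates the squared distance is $2-F_+-F_-$, which gives the first term. The error then tilts each distribution by $e^{-\phi u_t}$. As $\phi$ varies, $\sqrt D$ moves at speed $\frac12\sqrt{\operatorname{Var}u_t}\le1$. ∎

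**Proof of the upper bounds in Theorem 1.2.** Reading the input costs $MT$. For the other bound, put
$$\lambda=(1-(2+3\kappa)\gamma)^{-1/2}\le e^{(1+2\kappa)\gamma},\qquad \delta=c'\gamma/T,$$
with $c'$ a small constant. We carry out a noisy run with $|\tilde\phi_t|\le\delta\lambda^{t-T}$. By Lemma 3.1 and induction, $d_{t+1}\le t\delta\lambda^{t-T}$ and $|\tilde r_t-r_t|\le2c'\gamma\le\kappa\gamma$. Hence $|\tilde\alpha_t-\alpha_t|\le c\gamma$.

In round $t$, let $w(x)=\prod_{j<t}e^{-\tilde\alpha_j(1+u_j(x))}\in(0,1]$. This is proportional to $\tilde D^t$, and its mean is
$$\prod_{j<t}\frac{1-\tilde r_j}2\big(1+e^{-2\tilde\phi_j}\big)=\Omega(\lambda^{-2t}).$$
So the means $\bar w_\pm$ of $w\cdot[u_t=\pm1]$ are also $\Omega(\lambda^{-2t})$. Since $\operatorname{artanh}\tilde r_t=\frac12\ln(\bar w_+/\bar w_-)$, it suffices to estimate both to relative error $\delta\lambda^{t-T}/2$. This takes $O(\lambda^T/\delta)$ quantum or $O(\lambda^{2T}/\delta^2)$ classical evaluations, each costing $O(T)$ queries. Taking medians of $O(\log T)$ repetitions makes all rounds succeed with probability $2/3$. ∎

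**Proof of Theorem 1.3(b).** Let $k$ be the first round after which the exact loss is at most $1/20$. Then $\prod_{t<k}(1-r_t^2)>1/400$. Hence $1-|r_t|\ge1/800$ for $t<k$, and $\sum_{t<k}|r_t|\le\sqrt{6T}$.

While $d_t\le1/(4000T)$ and $t<k$, the factor in Lemma 3.1 is $\exp(O(|r_t|+1/T))$. By induction, $d_t\le e^{O(\sqrt T)}e^{-C\sqrt T}$ for all $t\le k$. Also $|\sqrt{1-\tilde r_t^2}-\sqrt{1-r_t^2}|\le2\sqrt{d_t}$. So the final noisy loss is at most
$$\Big(\frac1{20}+2\sum_{t\le k}\sqrt{d_t}\Big)\prod_t\cosh\tilde\phi_t\le\frac1{10}$$
when $C$ is large. ∎

## 4 The amplifier

In this section $T\ge1/r$ is an upper bound on the number of rounds. From now on, $\eta=T^{-4}$. We describe the construction and state three claims in Section 4.1, prove the claims in Section 4.2, and combine them in Section 4.3.

### 4.1 Construction

**Paths.** There are five *classes* $A_+,A_-,B_+,B_-,R$. Operations on vectors indexed by classes are entrywise. Log-ratio vectors $f$ are taken modulo constants, with norm $|f|=\frac12(\max f-\min f)$. Put
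$$v_A=(1,-1,0,0,0),\qquad v_B=(0,0,1,-1,0),\qquad\ell(f)=\tfrac12\big(f(A_+)-f(A_-)\big).$$
Let $L$ and then $K$ be large constants, and let
$$P=\Big(\tfrac18,\tfrac18,\tfrac1{8L},\tfrac1{8L},\tfrac34-\tfrac1{4L}\Big).$$

A *path* is a sequence of distributions $p_t$ on the classes, with entries at least $1/(9L)$, such that
$$\beta_t=(p_t/p_{t+1}-1)/r$$
has maximum norm $\|\beta_t\|\le1-\kappa/8$. A step is *idle* if $\beta_t=0$. Define
$$\langle f,g\rangle_t=\sum_ip_{t+1}(i)f(i)g(i),\qquad J_tf=f-\langle f,\beta_t\rangle_t\,\beta_t .$$
Since $\langle1,\beta_t\rangle_t=0$, the map $J_t$ is well defined modulo constants. It will be the linearization of round $t$.

**Periods.** Let $s_{\max}=1-\kappa/4$, and fix a *speed* $s\in[r,s_{\max}]$. For $w$ with $P$-mean zero and $\|w\|=1$, a *shake* along $w$ is the two-step path
$$P\to P(1-rsw)\to P.$$
To *project onto* $v$, choose three such vectors $w$ that are orthogonal to $v$ and to each other in $L^2(P)$. Then perform $\lceil K/s^2\rceil$ shakes along each in turn. A *period* has three parts.

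1. Project onto $v_A$, then onto $v_A+\sqrt L\,v_B$, then onto $v_B$.
2. For $n=\lceil\ln L/(rs)\rceil$ steps, multiply the masses of $A_\pm$ by $L^{-1/n}$ and those of $B_\pm$ by $L^{1/n}$. The class $R$ takes the remainder.
3. Exchange the names $A$ and $B$, so that the distribution is again $P$.

All steps have $\|\beta_t\|\le s(1+O(r))$, so a period is a path.

An *amplifier of speed $s$* consists of $k\ge0$ periods, the $j$th at speed $s_j=\min\{s_{\max},2^{k-j}s\}$, followed by a *read-out* of $\lceil s^{-2}\rceil$ shakes along $v_A$ at speed $s$. In the read-out, let $\pi_t=+1$ in the first step of each shake and $\pi_t=-1$ in the second.

Let $F_j$ be the product of the maps $J_t$ over period $j$, including the renaming, and let $\sigma_j=\ell(F_j\cdots F_1v_A)$. The *gain* is $\sigma=\sigma_k$. Write $\sigma(t)=\sigma_{j-1}$ during period $j$ and $\sigma(t)=\sigma$ during the read-out.

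**Claim 4.1.** *For every $G\ge1$ and $s\in[r,s_{\max}]$ there is an amplifier of speed $s$ with gain $G\le\sigma=O(G)$ and length at most $(1+\kappa/2)\ln G/\gamma+O(1/(rs))$. The function $\sigma(t)$ is nondecreasing, and:*

*(i) $J_t\cdots J_{t'}$ has operator norm $O(\sigma(t)/\sigma(t'))$ for $t'\le t$;*

*(ii) $\|\beta_t\|\sigma(t)=O(s\sigma)$ and $\sum_t\|\beta_t\|^2\sigma(t)=O(s\sigma/r)$;*

*(iii) in the read-out, $\pi_t\langle J_{t-1}\cdots J_1v_A,\beta_t\rangle_t\in[s\sigma/24,\,s\sigma/4]$.*

Prepending idle steps, with $\sigma(t)=1$, preserves (i)–(iii).

**Random rows.** Split the training set into $V$ and a possibly empty block $Z$, and partition $V$ into the five classes. We consider two exact runs from different starting distributions: a *base* run $D^t$ and a *perturbed* run $\tilde D^t$. Let $\mu_t$ be the mass of $Z$ and $q_t$ the vector of class masses conditioned on $V$. Put
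$$f_t=\ln(\tilde q_t/q_t),\qquad a_t=\tilde\alpha_t-\alpha_t.$$
Let $S_t$ be half the difference between the maximum and minimum of $\ln(\tilde D^t/D^t)$ on $V$. Then $|f_t|\le S_t$ and $S_{t+1}\le S_t+|a_t|$.

A *random row* has a common sign $\zeta_t$ on $Z$. On $V$ it has independent signs, with mean $b_t^*(i)$ on class $i$. Both $\zeta_t$ and $b_t^*$ may depend on earlier rows. Let $\hat b_t(i)$ and $\tilde b_t(i)$ be the means of $u_t$ under $D^t$ and $\tilde D^t$ conditioned on class $i$. Round $t$ is *good* if
$$\|\hat b_t-b_t^*\|\le\eta^2,\qquad\|\tilde b_t-b_t^*\|\le\eta^2,\qquad\|\tilde b_t-\hat b_t\|\le\eta^2S_t.$$

**Claim 4.2.** *Draw at most $T$ random rows. Suppose that in both runs:*

- *initially, no point carries more than a fraction $\omega$ of its class;*
- *whenever rounds $1,\dots,t$ are good, their edges have absolute value at most $0.9$ and sum of squares at most $\Sigma$.*

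*Then, except with probability $O(T^{17}\omega e^{O(\Sigma)})$, all rounds are good and every point of $V$ ends with mass at most $\eta^2$ in both runs.*

The rows *follow* a path if $q_1=p_1+O(\eta^2)$ and
$$b_t^*=\frac{\beta_t^*+r}{1+r\beta_t^*},\qquad\text{where }\beta_t^*=(q_t/p_{t+1}-1)/r.$$
We truncate $b_t^*$ to $[-1,1]$ if necessary. This rule steers the base run back to the path in every round, and it does not look at the perturbed run.

**Claim 4.3.** *Let the rows follow a path. Suppose that rounds $1,\dots,t$ are good, that $\mu_j,\tilde\mu_j\le\eta^2$ for $j\le t$, and that $|f_t|\le1$. Then $r_t=r+O(\eta^2)$ and*
$$a_t=\langle f_t,\beta_t\rangle_t+(1+O(r))\,\zeta_t(\tilde\mu_t-\mu_t)+O\big(\|\beta_t\||f_t|^2+\eta S_t\big),\tag{2}$$
$$f_{t+1}=f_t-a_t\beta_t+O\big(a_t^2+\eta|a_t|+\eta S_t\big).\tag{3}$$

These claims give the main result of the section.

**Theorem 4.4 (Amplification).** *There is a constant $c_1>0$ with the following property. Let the rows follow an amplifier of speed $s$ and gain $\sigma$, possibly preceded by idle steps. Suppose*
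$$0<|\delta|\le\frac{c_1r}{s\sigma},\qquad|f_1-\delta v_A|\le c_1|\delta|,\qquad S_1\le T^2|\delta|.$$
*For as long as the rounds are good and $\mu_t,\tilde\mu_t\le\eta^2|\delta|$:*

- *both runs have edges in $[(1-\kappa)r,(1+\kappa)r]$;*
- *$\sum_ta_t^2=O(1)$;*
- *in the read-out, $\pi_ta_t$ has the sign of $\delta$ and magnitude $\Theta(s\sigma|\delta|)$.*

### 4.2 Proof of claims

**Proof of Claim 4.1.** *One period.* Write $w^*f=\sum_iP(i)w(i)f(i)$. The two steps of a shake act as
$$f\mapsto f-s^2(w^*f)\frac w{1-rsw}\qquad\text{and}\qquad f\mapsto f-s^2(w^*f)w.\tag{4}$$
Both are $I-s^2ww^*+O_L(rs^3)$, and $1/(8L)\le w^*w\le1$. So $\lceil K/s^2\rceil$ shakes are within $O_L(e^{-K/(4L)}+Kr)$ of the orthogonal projection onto $w^\perp$. The vectors $v_A$ and $\sqrt L\,v_B$ are orthogonal and have equal norm. Hence part 1 of a period is, up to an error of the same order,
$$f\mapsto\Lambda\,\ell(f)\,v_B,\qquad\Lambda=\sqrt L/2.$$

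No $J_t$ increases the standard deviation under $p_{t+1}$, and passing from $p_t$ to $p_{t+1}$ changes standard deviations by a factor $1+O(rs)$. So part 2 has norm $O_L(1)$, independently of $K$. It fixes $v_B$, because $p_{t+1}$ and $\beta_t$ take equal values on $B_+$ and $B_-$. A period has $O(1/(rs))$ steps, so the same argument bounds every partial product within a period by $O(1)$. This also applies to the read-out.

Taking $K$ large and then $r$ small, we obtain
$$|F_jf-\Lambda\ell(f)v_A|\le|f|.$$

*Many periods.* Assume $\Lambda\ge100$, and let $\mathcal K=\{f:|f|\le4\ell(f)\}$. For $f\in\mathcal K$,
$$\ell(F_jf)\ge(\Lambda-4)\ell(f),\qquad|F_jf|\le(\Lambda+4)\ell(f)\le2\ell(F_jf).$$
So $\mathcal K$ is invariant, $\sigma_j\ge(\Lambda-4)\sigma_{j-1}$, and $v_j=F_j\cdots F_1v_A$ satisfies $|v_j|\le2\sigma_j$.

If $|g|\le\sigma_i/3$, then $v_i\pm g\in\mathcal K$. Hence $v_j\pm g'\in\mathcal K$ for $g'=F_j\cdots F_{i+1}g$, and
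$$2|g'|\le|v_j+g'|+|v_j-g'|\le8\sigma_j.$$
Thus $F_j\cdots F_{i+1}$ has norm at most $12\sigma_j/\sigma_i$, which gives (i).

For (ii), note that $s_j\sigma_j\le(2/(\Lambda-4))^{k-j}s\sigma$ and that period $j$ has $O(1/(rs_j))$ steps.

In the read-out, $\langle f,\beta_t\rangle_t=\pi_ts\,\ell(f)/4$. By (4), each of its at most $4/s^2$ steps multiplies $\ell(f)$ by a number in $[1-s^2/3,1]$. The product is at least $1/6$, which gives (iii).

*Choice of $k$.* Increasing $k$ by one puts a new period in front. By the norm bound, this multiplies the gain by at most $12(\Lambda+1)$. So the least $k$ with gain at least $G$ has gain $O(G)$, and $k\le\ln G/\ln(\Lambda-4)+1$.

A period at speed $s_{\max}$ has $\ln L/(rs_{\max})+O(1)$ steps. The slower periods and the read-out have $O(1/(rs))$ steps in total. The length bound follows because $\ln L/\ln(\Lambda-4)\to2$ as $L\to\infty$. ∎

**Proof of Claim 4.2.** Fix a class $i$. We write the argument for the base run; it is the same for the other. Let $\chi_t=\sum_xD^t(x\mid i)^2$, so $\chi_1\le\omega$. Let $\bar r_t$ be the expectation of $r_t$ given the earlier rows, and let $\mathcal G_t$ be the event that all rounds before $t$ are good.

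On $\mathcal G_{t+1}$ we have $|r_t-\bar r_t|\le\eta^2$ and $|\bar r_t|\le0.95$. So (1) gives
$$\chi_{t+1}\le(1+O(\eta^2))\sum_xD^t(x\mid i)^2\,\frac{(1-\bar r_tu_t(x))^2}{(1-\bar r_tb_t^*(i))^2}.$$
When $|\bar r_t|\le0.95$, the sum has conditional expectation $\chi_t(1+O(\bar r_t^2))$. Therefore
$$\mathbf 1_{\mathcal G_t}\,\chi_t\exp\Big(-C'\sum_{j<t}(\bar r_j^2+\eta^2)\Big)$$
is a supermartingale for a suitable constant $C'$. It follows that $\mathbb E[\mathbf 1_{\mathcal G_t}\chi_t]=O(\omega e^{O(\Sigma)})$, also when $t$ is a stopping time.

Given the earlier rows, the three differences in the definition of a good round have mean zero. In class $i$ their variances are at most $\chi_t$, $\tilde\chi_t$ and
$$\sum_x\big(\tilde D^t(x\mid i)-D^t(x\mid i)\big)^2\le4S_t^2(\chi_t+\tilde\chi_t).$$
By Chebyshev's inequality, round $t$ is the first bad round with probability $O(\omega e^{O(\Sigma)}/\eta^4)$. By Markov's inequality, the same bound covers the event that all rounds are good but a final $\chi$ exceeds $\eta^4$. A union bound finishes the proof. ∎

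**Proof of Claim 4.3.** Put $b_t=(\beta_t+r)/(1+r\beta_t)$. The rule for $b_t^*$ gives
$$\sum_iq_t(i)b_t^*(i)=r,\qquad q_t\,\frac{1-rb_t^*}{1-r^2}=p_{t+1}.$$
So a good round without truncation yields $r_t=r+O(\eta^2)$ and $q_{t+1}=p_{t+1}+O(\eta^2)$, with no accumulation of errors. By induction, $b_t^*=b_t+O(\eta^2/r)=b_t+O(\eta)$. Thus no truncation occurs, and all the vectors $b_t,b_t^*,\hat b_t,\tilde b_t$ have norm at most $1-\kappa/10$.

On such vectors, the function
$$\Phi(\xi,b)=\frac12\ln\frac{\sum_ie^{\xi(i)}(1+b(i))}{\sum_ie^{\xi(i)}(1-b(i))}$$
has bounded first and second derivatives. If $\rho_t$ is the edge conditioned on $V$, then
$$\alpha_t=\Phi(\ln q_t,\hat b_t)+\frac{\zeta_t}2\ln\Big(1+\frac{2\mu_t}{(1-\mu_t)(1+\zeta_t\rho_t)}\Big).$$
Since $\tilde\rho_t-\rho_t=O(S_t)$, the second terms of the two runs differ by $(1+O(r))\zeta_t(\tilde\mu_t-\mu_t)+O(\eta^2S_t)$. The first terms differ by
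$$\Phi(\ln p_t+f_t,b_t)-\Phi(\ln p_t,b_t)+O(\eta S_t).$$
Here we first replace $\tilde b_t$ by $\hat b_t$, at cost $O(\eta^2S_t)$. We then move the base point to $(\ln p_t,b_t)$, at cost $O(\eta|f_t|)$.

The identity $p_t(1\pm b_t)=(1\pm r)\,p_{t+1}(1\pm\beta_t)$ shows that the last difference of $\Phi$-values is
$$\operatorname{artanh}\frac{\langle e^{f_t},\beta_t\rangle_t}{\langle e^{f_t},1\rangle_t}=\langle f_t,\beta_t\rangle_t+O(\|\beta_t\||f_t|^2).$$
This proves (2).

Finally, $q_{t+1}\propto q_t(\cosh\alpha_t-\hat b_t\sinh\alpha_t)$. The $\alpha$-derivative of $\ln(\cosh\alpha-b\sinh\alpha)$ at $(\alpha_t,\hat b_t)$ is $-(\hat b_t-r_t)/(1-r_t\hat b_t)=-\beta_t+O(\eta)$. Taylor's theorem gives (3). ∎

### 4.3 Proof of Theorem 4.4

Let $C_0\ge1$ be the constant in Claim 4.1(i). We prove by induction that
$$|f_t|\le2C_0|\delta|\sigma(t),\qquad S_t\le2T^2|\delta|\sigma(t).$$
Both hold for $t=1$. Suppose they hold up to $t$. Then $|f_t|\le2C_0c_1\le1$, and (2) gives
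$$|a_t|=O\big(\|\beta_t\|+T^{-2}\big)\,|\delta|\sigma(t).\tag{5}$$
Hence $S_{t+1}\le S_1+O(T|\delta|\sigma(t))$, which gives the second bound for $t+1$. By (2) and (3),
$$|f_{t+1}-J_tf_t|=O\big(\|\beta_t\|^2|\delta|\sigma(t)+T^{-2}\big)\,|\delta|\sigma(t).$$
Propagate these errors and the initial error using Claim 4.1(i), and sum them using (ii). This gives
$$|f_{t+1}-\delta J_t\cdots J_1v_A|=O(c_1+1/T)\,|\delta|\sigma(t).\tag{6}$$
The implicit constant does not depend on $c_1$. So a small $c_1$ gives the first bound for $t+1$.

By (5) and Claim 4.1(ii), $|a_t|=O(s\sigma|\delta|)=O(c_1r)$, which bounds the edges. Likewise $\sum_ta_t^2=O(\delta^2\sigma^2s/r)=O(1)$. In the read-out, (2) and (6) give
$$a_t=\delta\langle J_{t-1}\cdots J_1v_A,\beta_t\rangle_t+O(c_1+1/T)\,s\sigma|\delta|.$$
Claim 4.1(iii) completes the proof. ∎

## 5 Lower bounds

We also need rows that can be repeated indefinitely while keeping the distribution on $V$ flat.

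**Claim 5.1 (Greedy rows).** *Suppose that $|V|\ge M/2$, that the masses of the points of $V$ are within a factor $2$ of each other, and that $Z$ has mass at most $2/5$. Any signs on $Z$ extend to a row of edge $r+O(1/M)$, after which the masses on $V$ are still within a factor $2$.*

**Proof.** Start with $+1$ on $V$. Switch points to $-1$, lightest first, until the weighted error reaches $(1-r)/2$. Each point has mass at most $4/M$. The update multiplies the lighter points by a factor in $[1,2]$ relative to the heavier ones. ∎

### 5.1 Long runs: proof of Theorem 1.1

The upper bound is trivial, so we prove the lower bound.

**The inputs.** Let $|Z|=m=\lfloor M/4\rfloor$, and let $T_2$ be the largest odd integer at most $T/100$. Let $\mathcal Z$ be the set of $T_2\times m$ sign matrices whose columns each sum to $\pm1$. Our inputs differ only in a hidden matrix $z\in\mathcal Z$. With $n_0=\lceil20\ln M/r\rceil$, they are laid out as follows.

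| Stage | Rounds | Signs on $Z$ | Signs on $V$ |
|---|---|---|---|
| I | $T_1$ | $+1$ | greedy |
| I | $T_2$ | rows of $z$ | greedy |
| I | $T_3$ | $-1$ | greedy |
| II | $n_0$ | $-1$ | idle at $P(1+rv_A/2)$ |
| II | $1$ (the *write round*) | $-1$ | step to $P$, so $\beta_t=v_A/2$ |
| II | $n_0$ | $+1$ | idle at $P$ |
| II | the rest | $+1$ | amplifier |

The greedy signs are chosen for one fixed reference matrix $z^0$ and are used for every $z$.

The amplifier has gain $\sigma=\Theta(M^2/s)$ with $\sigma\le c_1M^2/(5s)$. Its speed is $s=s_{\max}$ for part (a). For part (b) it is $s=C'r$ with a large constant $C'$. Stage II then has $N=O(\ln M/r+1/(rs))\le T/10$ rounds.

Put $\mu_0=M^{-1}(1-r)^{n_0}\le M^{-21}$. Choose $T_1,T_3$ with $T_1+T_2+T_3=T-N$ so that
$$\frac mM(1+r)^{-T_1}(1-r^2)^{-T_2/2}(1-r)^{-T_3}=(1+O(r))\mu_0.\tag{7}$$
This is possible because moving one round from $T_1$ to $T_3$ changes the left side by a factor $1+O(r)$. Taking logarithms gives $T_1-T_3=O(\ln M/r+rT)$. So $T_1,T_3\ge T/3$ when $C$ is large.

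**Stage I stores $z$ in the mass of $Z$.** Let $t_1=T-N+1$. All runs agree for the first $T_1$ rounds. Let $T_1<t\le t_1$, and suppose that the edges of the run on $z$ before round $t$ are within $1/M$ of the reference edges. By (1), (7) and $T_3\ge9T_2$,
$$\mu_j(z)=O\big(\mu_0e^{-0.8r(t_1-j)}\big)\qquad(T_1<j\le t).$$
Applied to $z^0$, this also shows that Claim 5.1 remains applicable throughout.

Conditioned on $V$, each run is a noisy run with errors $O(\mu_j(z))$. Let $d_j$ be the distance between the conditioned runs on $z$ and $z^0$. Lemma 3.1 gives
$$d_{j+1}\le e^{0.6r}d_j+O\big(\mu_0e^{-0.8r(t_1-j)}\big),$$
so $d_t=O(\mu_0/r)\le M^{-20}$. The edges in round $t$ therefore differ by $O(M^{-20})$, which closes the induction. Points of $V$ have mass $\Theta(1/M)$. So at time $t_1$ the log-ratio of the conditioned distributions is at most $M^{-19}$ in absolute value.

Let $W(z)=\ln\mu_{t_1}(z)$. All points of $Z$ end Stage I with the same mass up to a factor $1+O(r)$. Now change a $+1$ to $-1$ in a column of sum $+1$. By (1), the final mass of that point is multiplied by $1+2r+O(r^2)$. The other masses in $Z$ are multiplied by $1+O(TM^{-20})$. So $W$ increases by $(2+O(r))r/m$.

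**Choosing a threshold.** Call two matrices in $\mathcal Z$ *neighbors* if they differ in one entry. Each matrix has $m(T_2+1)/2$ neighbors. For real $\theta$, define
$$X_\theta=\Big\{z:\theta-W(z)\in\Big[\frac r{2m},\frac{2r}m\Big]\Big\},\qquad Y_\theta=\Big\{z:W(z)-\theta\in\Big[\frac r{2m},\frac{2r}m\Big]\Big\}.$$
A given matrix lies in $X_\theta\cup Y_\theta$ for a set of $\theta$ of measure $3r/m$. A given pair of neighbors has one member in each set for a set of $\theta$ of measure at least $0.8r/m$. Integrating, we find a $\theta$ for which the number of neighboring pairs between $X=X_\theta$ and $Y=Y_\theta$ is positive and at least
$$\frac{mT_2}{15}\,|X\cup Y|.\tag{8}$$

**Stage II compares $W(z)$ with $\theta$.** Renumber the rounds from $1$. The base run starts from the reference distribution, rescaled on $V$ and $Z$ so that $Z$ has mass $e^\theta=(1+O(r))\mu_0$. It only serves to define the rows and need not come from an input. Partition $V$ so that $q_1=p_1+O(1/M)$, and let the rows follow the path in the table. Their distribution does not depend on $z$.

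Fix $z\in X\cup Y$ and take its run as the perturbed run. Put
$$g=W(z)-\theta,\qquad\delta=\frac g{2M},\qquad\text{so that}\quad\frac r{M^2}\le|\delta|\le\frac{5r}{M^2}.$$
Assume that the rounds so far are good. In the base run, $\mu_t$ rises to $(1+O(r))/M$ at the write round and then falls.

We claim that $|a_t|\le3|\delta|$ in the first $2n_0+1$ rounds. Suppose this holds before round $t$. Then $S_t\le M^{-19}+3T|\delta|\le T^2|\delta|$, and (1) gives
$$\ln(\tilde\mu_t/\mu_t)=g+O(T|\delta|)=(1+O(r))g.$$
There are two cases.

- In an idle round, (2) gives $|a_t|\le(2+O(r))|\delta|$. By (3), $f_t$ changes by $O(|\delta|/T^2)$.
- At the write round we therefore have $|f_t|=O(|\delta|/T)$. Hence $a_t=-(2+O(r))\delta$ and $f_{t+1}=\delta v_A+O(r|\delta|)$.

This proves the claim. When the amplifier starts, $|f_t-\delta v_A|=O(r|\delta|)$ and $S_t\le T^2|\delta|$. Both masses of $Z$ are then at most $M^{-9}\le\eta^2|\delta|$, and they keep falling.

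So Theorem 4.4 applies, with $s\sigma|\delta|=\Theta(r)$. The input is $(\gamma,\kappa)$-regular. In the read-out, $\pi_ta_t$ has magnitude $\Theta(r)$, and it is positive for $z\in Y$ and negative for $z\in X$. In particular, an estimate of the last weight to within $c\gamma$ distinguishes $X$ from $Y$.

Claim 4.2 applies with $\omega=O(1/M)$ and $\Sigma=O(r^2N)=O(r\ln M+1)$. For each $z$, some round is bad with probability $O(T^{17}M^{-1+O(r)})\le1/100$.

**The test point.** For part (b), let $h_t(x^*)=\pi_t$ in the read-out. These rounds contribute $\operatorname{sign}(g)\,\Theta(r/s^2)+O(T\eta^2)$ to the weighted vote, which has magnitude $\Theta(1/r)$.

Split all other rounds into consecutive pairs. Give each pair the votes $(+1,-1)$ or $(-1,+1)$, uniformly and independently, and give a leftover round the vote $+1$. For good rows, these rounds contribute a sum with mean $O(r)$ and variance $O(T\eta^4+\sum_ta_t^2)=O(1)$. So, except with probability $O(r^2)\le1/100$, we have $H(x^*)=\operatorname{sign}(g)$ with margin $\Omega(1/(r^2T))$.

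**Conclusion.** Each $z\in X\cup Y$ fails with probability at most $1/50$. Fix rows and votes for which at least half of the pairs in (8) have no failing member, and discard the failing matrices. Then repeatedly discard any matrix with fewer than $mT_2/30$ remaining neighbors in the other set. By (8), some pair survives. Theorem 2.1 gives the bound $\Omega(mT_2)=\Omega(MT)$. ∎

### 5.2 Short runs: the lower bounds in Theorem 1.2

If Theorem 1.1 applies, we are done. Otherwise $T=O(\ln M/\gamma)$. With $\Sigma=2r^2T$, the factor $e^{O(\Sigma)}$ in Claim 4.2 is then at most $M^{\kappa/2}$.

Let $m$ be the largest even integer at most $M^{1-\kappa/2}T^{-18}$, so $m\ge T^5$. Put
$$G=\max\big\{1,\ T^{-2}\min\{m,e^{(1-\kappa/2)\gamma T}\}\big\}.$$
Claim 4.1 gives an amplifier of speed $s_{\max}$, gain $\sigma=\Theta(G)$ and length at most $T$. For $G=1$ it is the read-out alone. Prepend idle steps to make the length exactly $T$. Let $\delta$ be the largest multiple of $2/m$ that is at most $c_1r/(s_{\max}\sigma)$. Since $\sigma=O(m/T^2)$, we have $\delta=\Theta(r/G)$.

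Take $Z=\emptyset$ and $n=\lfloor M/(8m)\rfloor$. In the base distribution, $A_+$ and $A_-$ each have $n$ points of mass $m/M$. Another $M-2nm$ points of mass $1/M$ fill the other classes so that $q_1=P+O(m/M)$. Let $\tilde D^1=D^1(1+\delta v_A)$. Then $f_1=\delta v_A+O(\delta^2)$ and $S_1\le2\delta$.

By Theorem 4.4 and Claim 4.2, with $\omega=O(m/M)$, all rounds are good except with probability $O(1/T)$. Fix such rows. Both runs are regular, and their last weights differ by $\Theta(r)$.

Given $z\in\{\pm1\}^m$, build a training set of size $M$ as follows. Keep the points of mass $1/M$. For each $i\le m$ and $j\le n$, add two copies of the $j$th point of $A_{z_i}$. AdaBoost on this set reproduces the base run if $z$ has mean $0$, and the perturbed run if $z$ has mean $\delta$. Each entry depends on at most one bit of $z$.

Theorem 2.2 now gives $\Omega(G)$ quantum queries and $\Omega(\min\{m,G^2\})$ randomized queries. These imply the stated bounds. ∎

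### 5.3 One fatal error: proof of Theorem 1.3(a)

Take $\kappa=1/10$, $r=1/(100\sqrt T)$, $M=5T^{25}$ and $|Z|=2M/5$. The base run is exact AdaBoost, and the perturbed run is the noisy one. Every row is constant on $Z$.

By Claim 4.1, for a large constant $C'$ there is an amplifier of speed $s=C'r$, gain $\sigma=\Theta(e^{rT/400})$ and length at most $T/50$. Let $\delta=c_1r/(s\sigma)=e^{-\Theta(\sqrt T)}$. The rows come in four phases.

**Phase (1): the error.** Use $\lceil T/5\rceil$ greedy rows with sign $+1$ on $Z$. The noisy run adds $\delta$ to the last of these weights and makes no other error.

In the base run, each side of that last row now has mass $1/2$. Choose $A_+$ inside its $-1$ side and $A_-$ inside its $+1$ side. Split every other class equally between the sides. All of this can be done with errors $O(1/M)$ in the masses, so that $q_1=P+O(1/M)$. Then $f_1=\delta v_A+O(\delta^2+\delta/M)$ and $S_1=\delta$.

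**Phase (2): amplification.** Let the rows follow the amplifier. Take $\zeta_t=-1$ if $\sum_i(\tilde q_t(i)-q_t(i))b_t^*(i)\ge0$, and $\zeta_t=+1$ otherwise. For now, assume that the rounds are good.

By (1), both masses of $Z$ stay in $[e^{-rT/4},e^{-rT/6}]$, which is below $\eta^2\delta$. So Theorem 4.4 applies. By the choice of $\zeta_t$, each round increases $\ln(\tilde\mu_t/\mu_t)$ by at least $|a_t|/4-O(\eta^2)$. The read-out alone has $\sum_t|a_t|=\Theta(r/s^2)$. Hence at the end of this phase
$$\ln(\tilde\mu_t/\mu_t)=\Omega(\sqrt T).\tag{9}$$

**Phase (3): raising $Z$.** Use random rows with $\zeta_t=-1$ and the same mean on all classes,
$$b_t^*=\frac{\rho_t+\tilde\mu_t}{1-\tilde\mu_t},\qquad\text{where }\rho_t=\max\{r,\tilde\mu_t/100\}.$$
Stop once $\tilde\mu_t\ge0.42$. In good rounds, $\tilde r_t=\rho_t+O(\eta^2)$ and $\tilde\mu_{t+1}=\tilde\mu_t/(1-\tilde r_t)$. So the phase ends within $T/3$ rounds, with $\tilde\mu_t\le0.43$.

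Each round increases $\tilde\mu_t$ by at least $\tilde\mu_t^2/200$, and $\ln\tilde\mu_t$ by at least $\tilde\mu_t/200$. Over this phase, therefore,
$$\sum_t\tilde\mu_t^2\le86,\qquad\sum_t\tilde\mu_t=O(\ln T).$$
For the second sum, the rounds with $\tilde\mu_t\le1/T$ contribute at most $1$. Over Phases (1)–(3) we obtain
$$\sum_t\tilde r_t^2\le2Tr^2+2\cdot86/100^2<0.018.$$

While $\mu_t\le\eta^2$, the base edge is $b_t^*+O(\eta^2)\in[r/2,3/4]$. It exceeds $\tilde r_t$ by $O(\tilde\mu_t+\eta^2)$. So (9) loses only $O(\ln T)$ in total, and by induction $\mu_t\le e^{-\Omega(\sqrt T)}$ throughout.

Both runs have $\sum_tr_t^2=O(1)$. By Claim 4.2 we can fix rows for Phases (2) and (3) so that all rounds are good and every point of $V$ ends with mass at most $\eta^2$.

**Phase (4): only the exact run makes progress.** In each round, order $V$ by increasing $D^t/\tilde D^t$. Let $E$ be the longest prefix with $\tilde D^t(Z\cup E)\le1/2$, and let the row be $-1$ exactly on $Z\cup E$.

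For $O(\ln M)$ such rounds, $0\le\tilde r_t=O(\eta^2)$, so the perturbed masses barely change and $\tilde\mu_t\in[0.42,0.44]$. By the ordering,
$$D^t(E)\le\tilde D^t(E)/\tilde D^t(V)\le0.08/0.56=1/7.$$
So the base run has weighted error $\varepsilon_t\le1/6$ as long as $\mu_t\le1/42$.

Such a round multiplies the base loss $\mathcal L$ by at most $\sqrt{4\varepsilon_t}\le\sqrt{2/3}$. It multiplies $\mu_t$ by $1/(2\varepsilon_t)$. Thus $\mu_t\mathcal L^6$ does not increase, and $\mu_t\le M^6e^{-\Omega(\sqrt T)}\le1/42$ while $\mathcal L\ge1/M$. After $O(\ln M)$ rounds we have $\mathcal L<1/M$, and we stop.

Altogether we have used at most $T$ rows, and every exact bias is at least $r/4$. The noisy loss satisfies $\tilde{\mathcal L}\ge\prod_t\sqrt{1-\tilde r_t^2}\ge0.98$. All points of $Z$ have the same value $F=\sum_t\tilde\alpha_tu_t(x)$, and the final mass $\tilde\mu$ of $Z$ satisfies
$$\tfrac25e^{-F}=\tilde\mu\,\tilde{\mathcal L}\ge0.42\cdot0.98>\tfrac25.$$
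Hence $F<0$, and the noisy classifier is wrong on all of $Z$. ∎

**Open questions.** (i) Does Theorem 1.1 persist when each $h_t$ must be the best hypothesis in a fixed class by a constant factor? (ii) How far can the condition $M\ge T^{25}$ be relaxed? (iii) Does Theorem 1.3(a) hold for independent, unbiased errors?

## References

[ACNW25] A. Abbas, Y. Chen, T. Nguyen, R. de Wolf. QuantumBoost: A lazy, yet fast, quantum algorithm for learning with weak hypotheses. arXiv:2510.05089.

[AM20] S. Arunachalam, R. Maity. Quantum boosting. ICML 2020. arXiv:2002.05056.

[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.

[BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[CEG95] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Inf. Process. Lett.* 53, 1995.

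[CFM02] B. Caprile, C. Furlanello, S. Merler. The dynamics of AdaBoost weights tells you what's hard to classify. arXiv:cs/0201014.

[Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.* 121, 1995.

[FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55, 1997.

[IdW20] A. Izdebski, R. de Wolf. Improved quantum boosting. arXiv:2009.08360.

[KW99] J. Kivinen, M. Warmuth. Boosting as entropy projection. COLT 1999.

[NW99] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.

[RDS04] C. Rudin, I. Daubechies, R. Schapire. The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *J. Mach. Learn. Res.* 5, 2004.

[Wan26] E. Y. Wang. Resolving AdaBoost cycling with LLMs: A computer-assisted counterexample. arXiv:2604.07055.

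[WMHY19] X. Wang, Y. Ma, M.-H. Hsieh, M. Yung. Quantum speedup in adaptive boosting of binary classification. arXiv:1902.00869.
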